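# Removing Layer-level Gradient Conflicts from Common Descent Paths: Generic Smooth Losses and Analytic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedLF requires every layer's update to help each of the $m$ clients. We determine what this requirement costs, for smooth losses with exact derivatives and full participation. For generic losses whose layers each have more than $m$ parameters, it excludes essentially no model: every common descent path whose endpoints lie outside a null set can be followed arbitrarily closely, with the same endpoints, by steps that have no layer-level conflict. The threshold $m+1$ is sharp. The same conclusion holds for fully connected networks with analytic activation and loss, input and hidden widths at least $3m+4$, at least $4m+1$ samples per client, and almost every choice of inputs. When the sublevel set is compact, Pareto stationarity is therefore approachable from almost every start without merging layers. Under a uniform rank condition on the cross-layer Hessians, a second-order method needs polynomially many steps. In contrast, conflict-free rules that stay in the span of the layer gradients are trapped on an open set of strongly convex problems.

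**Contents**

A Theoretical Analysis and Proof
B Results for Neural Networks
C Limitation Analysis and Future Work

## A Theoretical Analysis and Proof

Section A.1 shows how to remove layer-level conflicts from a descent path and finds the layer size at which this becomes possible. Section A.2 treats convergence, its rate, and the failure of gradient-span rules. Section A.3 compares these results with earlier work. Section B verifies the main hypothesis for neural networks.

### A.1 Analysis of Layer-wise Conflict-free Paths

FedLF [1] asks three things of an update: (1) every client's loss falls; (2) a fairness objective falls; (3) both hold within each layer separately. The first two describe ordinary multi-objective descent. We ask which models remain reachable once the third is added.

**[Setting].** There are $m\ge2$ clients with $C^\infty$ losses $F=(F_1,\dots,F_m)$. The model $\omega=(\omega_1,\dots,\omega_L)\in\mathbb R^n$ has $L\ge2$ layers, and layer $l$ has $n_l$ parameters. Let $G_l(\omega)$ be the $n_l\times m$ matrix with columns $g_{i,l}=\nabla_lF_i(\omega)$. The *share* of layer $l$ in a direction $d$ is

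$$\theta_l(\omega;d)=G_l(\omega)^Td_l\in\mathbb R^m,\qquad \sum_l\theta_l(\omega;d)=DF(\omega)d .$$

The *protected objectives* $\mathcal F$ are either the client losses alone, or these together with FedLF's fairness objective $P=-\cos(\vec1,F)$. In the second case we work in the region where all $F_i>0$. Every $f\in\mathcal F$ has the form $\psi_f\circ F$, so $\nabla_lf\cdot d_l=\nabla\psi_f(F)\cdot\theta_l$. Put

$$\mathcal C(\omega)=\{d:\ \nabla_lf(\omega)\cdot d_l<0\ \text{ for all } f\in\mathcal F \text{ and all } l\}.$$

We use the following terms.

- A step $\omega\to\omega+d$ is a *descent step* if $\nabla f\cdot d<0$ on the whole closed segment, for all $f\in\mathcal F$.
- It is *conflict-free* if $d\in\mathcal C(\omega')$ for every $\omega'$ on the closed segment. This is stronger than FedLF's test at the current iterate.
- A *path* is a finite sequence of steps, viewed as a polygon. One path *$\delta$-shadows* another if they have the same endpoints and can be traversed simultaneously at distance at most $\delta$.
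- A model is *free* if $\mathcal C(\omega)\ne\emptyset$. Both endpoints of a conflict-free path are necessarily free.

The third requirement can be a real obstacle. Take $m=L=2$, a unit vector $e$, and

$$F^0_1=\tfrac12\|\omega_1-e\|^2+\tfrac12\|\omega_2-e\|^2,\qquad F^0_2=\tfrac12\|\omega_1+e\|^2+\tfrac12\|\omega_2+e\|^2. \tag{1}$$

Both losses equal $5/4$ at $\omega^*=(e/2,-e/2)$, and both fall to $1$ along the segment to the origin. But a conflict-free path must decrease all four squared distances. So it cannot leave a small neighborhood of $\omega^*$ if it starts close enough.

**[Previous tries].** FedLF solves a minimum-norm problem in each layer, and merges layers when a fragment of the direction vanishes. Merging gives up the guarantee for the individual layers. Without merging, the known guarantee for this rule is that each layer becomes stationary under its own client weights [7]. The point $\omega^*$ shows that this is weaker than Pareto stationarity.

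**[Analysis].** The obstacle in (1) comes from separability. When layers interact, a closed loop of moves with zero shares can change which layer is credited with a decrease.

Call $\omega$ *regular* if every $G_l(\omega)$ has rank $m$. At regular points let $\Pi_l(\omega)$ be the orthogonal projection onto $K_l(\omega)=\ker G_l(\omega)^T$. A *neutral field* of layer $l$ equals $\Pi_l(\omega)\xi$ in that layer, for a fixed vector $\xi$, and zero in the others. All its shares vanish.

A regular point is *mobile* if the neutral fields and their iterated Lie brackets span $\ker DF(\omega)$. Let $Z$ be the closed set of points that are not mobile. A set is *thin* if its $(n-1)$-dimensional Hausdorff measure is zero.

**Theorem 1.** *Suppose $Z$ is thin. Then almost every model is free. For every $\delta>0$, every descent path with free endpoints is $\delta$-shadowed by a conflict-free path.*

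We use the Chow–Rashevskii theorem [10]. It states that if the iterated brackets of a family of smooth vector fields span every tangent space of a connected manifold, then any two points are joined by finitely many integral arcs of these fields, run forward or backward.

**Proof:** At a regular point define, for $b\in\mathbb R^m$,

$$Y_l(\omega,b)=\tfrac1L\,G_l(G_l^TG_l)^{-1}b. \tag{2}$$

Every share of $Y(\omega,b)$ equals $b/L$. Taking $b=-\vec1$ shows that regular points are free when $P$ is not protected.

The vector $\nabla\psi_P(F)$ is orthogonal to $F>0$, and it vanishes only when $F$ is parallel to $\vec1$. Otherwise it has a positive entry, so some $b<0$ satisfies $\nabla\psi_P\cdot b<0$. The regular points with $F$ parallel to $\vec1$ form a submanifold of codimension $m-1$. Thus almost every model is free.

**[Part 1: avoiding $Z$].** Let $p:[0,1]\to\mathbb R^n$ be a piecewise linear parametrization of the given path, from $x$ to $y$. Consider vectors $a,a'$ for which $x\to x+a$ and $y+a'\to y$ are conflict-free steps. Since $x$ and $y$ are free, each of $a,a'$ ranges over an open set with $0$ in its closure. When both are small,

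$$\tilde p(t)=p(t)+(1-t)a+ta'$$

is a descent path close to $p$. Fix $a$ with $x+a\notin Z$. Then $\tilde p$ meets $Z$ only if $a'$ lies in the image of $Z\times(0,1]$ under

$$(\zeta,t)\mapsto\big(\zeta-p(t)-(1-t)a\big)/t .$$

This map is locally Lipschitz, and its domain has zero $n$-dimensional Hausdorff measure. So we can choose $a'$ such that $\tilde p$ avoids $Z$.

Every point close enough to $y+a'$ reaches $y$ in one conflict-free step. It therefore suffices to find a conflict-free path that starts at $\tilde p(0)$, follows $\tilde p$ closely, and ends arbitrarily near $\tilde p(1)$.

**[Part 2: a curve with strict and neutral arcs].** Each point of $\tilde p$ has an arbitrarily small neighborhood $U$ of mobile points that is diffeomorphic to a product of balls $V\times W$, with $F$ the projection to $V$. Put $\beta(s)=F(\tilde p(s))$.

By compactness, we can split $[0,1]$ into intervals $[t,t']$ with two properties. First, $\tilde p$ is linear on each. Second, one such $U$ contains both $\tilde p([t,t'])$ and the solution of

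$$\omega'(s)=Y(\omega(s),\beta'(s)),\qquad \omega(t)=\tilde p(t),\qquad s\in[t,t'].$$

This solution satisfies $F(\omega(s))=\beta(s)$. Hence, for all $f$ and $l$,

$$\nabla_lf\cdot\omega_l'=\tfrac1L\nabla\psi_f(\beta)\cdot\beta'=\tfrac1L\tfrac{d}{ds}f(\tilde p(s))<0 .$$

It ends in the connected slice $\{\beta(t')\}\times W$, which also contains $\tilde p(t')$. The neutral fields are tangent to this slice and bracket-generating on it. By the Chow–Rashevskii theorem, finitely many neutral arcs inside the slice lead to $\tilde p(t')$. Concatenating over all intervals gives a curve from $\tilde p(0)$ to $\tilde p(1)$ that follows $\tilde p$ closely.

**[Part 3: making every arc strict].** On a neutral arc in the slice at time $t'$, replace its field $X$ by $X+\tau Y(\cdot,\beta'(t'^-))$ with $\tau>0$. The added vector lies in $\mathcal C(\omega)$ on the slice, and hence near the arc. Since $X$ has zero shares, the sum also lies in $\mathcal C(\omega)$.

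Run all the differential equations in order, for their original durations. As $\tau\to0$, the resulting curve converges uniformly to the curve of Part 2. For small $\tau$, its velocity lies in $\mathcal C(\omega)$ on every arc. The arcs are compact and $C^1$, and the cone condition is open. So a sufficiently fine inscribed polygon is conflict-free. Q.E.D.

The same argument produces any other admissible table of conflicts.

**Corollary 1.** *Suppose $Z$ is thin. Fix signs $s_{i,l}\in\{+,-\}$, with at least one minus for each client $i$. For every $\delta>0$, every descent path with regular endpoints is $\delta$-shadowed by a descent path on which $g_{i,l}\cdot d_l$ always has sign $s_{i,l}$.*

**Proof:** Choose numbers $\alpha_{i,l}$ of sign $-s_{i,l}$ with $\sum_l\alpha_{i,l}=1$. In (2), replace $b/L$ by $(\alpha_{i,l}b_i)_i$. Replace $\mathcal C(\omega)$ by the cone of descent directions with the prescribed signs. At each endpoint this cone contains $Y(\omega,\beta')$. The condition defining it is open and is unaffected by adding neutral vectors, so Parts 1–3 apply. Q.E.D.

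**Remarks.** Two runs can therefore stay arbitrarily close and end at the same model, although one has no layer-level conflict and the other conflicts with every client in $L-1$ layers at every step. Conflict counts such as those in Table 4 of the appendix of [1] may be informative about particular algorithms. By themselves, they do not constrain the trained model.

**[When are layers large enough?].** We first compute the brackets, with the convention $[X,X']=DX'\,X-DX\,X'$.

**Lemma 1.** *Let $x$ be regular. Let $X$ and $X_0$ be neutral fields of distinct layers $k$ and $l$, with values $\xi$ and $\eta$ at $x$. Put $X_j=[X,X_{j-1}]$. At $x$, the shares of $X_j$ are $b_j$ in layer $l$, $-b_j$ in layer $k$, and zero elsewhere, where*

$$b_j=-\big(D^{j+1}F_i(x)[\xi,\dots,\xi,\eta]\big)_{i=1}^m+R_j . \tag{3}$$

*Here $R_1=0$, and $R_j$ depends only on derivatives of $F$ at $x$ of order at most $j$. If such vectors $b_j$ span $\mathbb R^m$ for each pair of consecutive layers, then $x$ is mobile.*

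**Proof:** By induction, $X_j$ has components only in layers $k$ and $l$, and it is tangent to the level sets of $F$. So its two shares sum to zero.

Write $\eta(\omega)$ for the layer-$l$ component of $X_0$. Since $X$ has no layer-$l$ component, that component of $X_j$ is $X^j\eta$, the $j$-th derivative of $\eta$ along $X$. Differentiating $G_l^T\eta\equiv0$ gives

$$G_l^TX^j\eta=-\sum_{s=1}^j\binom js(X^sG_l)^TX^{j-s}\eta .$$

Derivatives of $F$ of order $j+1$ occur only in the term $s=j$, through $D^jG_l[\xi,\dots,\xi]$. This proves (3).

Finally, the neutral fields span the kernel of $d\mapsto(\theta_1,\dots,\theta_L)$. Transfers between consecutive layers span the subspace $\sum_l\theta_l=0$, whose preimage is $\ker DF$. Q.E.D.

**Theorem 2 (sharp threshold).** *Fix any smooth $F$. For Lebesgue-almost every $m$-tuple $A$ of polynomials of degree at most $m+2$, the losses $F+A$ have the following properties.*

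1. *If $n_l\ge m+1$ for every $l$, then $Z$ is thin, so Theorem 1 applies.*
2. *If $n_l\le m$ for some $l$, then either no model is free, or some descent step between free models has no conflict-free $\delta$-shadow for small $\delta$.*

**Proof:** *Statement 1.* Consider the space of Taylor coefficients of the losses up to order $m+2$. The condition $\operatorname{rank}G_l<m$ has codimension $n_l-m+1\ge2$.

Now fix regular first derivatives. In each layer, use the neutral field given by the first coordinate vector with nonzero projection. For a pair of consecutive layers, consider the map from the higher Taylor coefficients to $(b_1,\dots,b_{m+1})\in\mathbb R^{m\times(m+1)}$. By (3), its derivative is block triangular with surjective diagonal blocks, so it is a submersion. Matrices of rank less than $m$ have codimension $2$ in the target.

By Lemma 1, the Taylor coefficients at non-mobile points thus lie in a semialgebraic set of codimension at least $2$. This set is a finite union of submanifolds. The map sending $(\omega,A)$ to the Taylor coefficients of $F+A$ at $\omega$ is a submersion. By the parametric transversality theorem [14], for almost every $A$ the set $Z$ lies in finitely many submanifolds of codimension at least $2$.

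*Statement 2.* By the same submersion and Fubini's theorem, for almost every $A$ the matrix $G_l$ has rank $n_l$ almost everywhere. Free points form an open set. If it is nonempty, choose a free $x$ with this rank, and put $v=G_l(x)\vec1$.

Every unit $d_l$ with $G_l(x)^Td_l\le0$ satisfies $v\cdot d_l=-\|G_l(x)^Td_l\|_1<0$. By compactness, there is a ball around $x$ in which every conflict-free step decreases $v\cdot\omega_l$.

Take $d\in\mathcal C(x)$ and replace $d_l$ by a small positive multiple of $v$. The other layers keep this a descent direction. A short step along it joins free models and increases $v\cdot\omega_l$. No conflict-free path in the ball has the same endpoints. Q.E.D.

For generic losses, it is thus enough to merge layers once, before training, until every block has more parameters than there are clients.

**[A checkable condition].** For $c\in\mathbb R^m$, let $H_l^c=\sum_ic_i\nabla_l\nabla_{l+1}F_i$ be the mixed Hessian block of layers $l$ and $l+1$. Define

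$$\kappa(\omega)=\min_{l<L}\ \min_{\|c\|=1}\ \sigma_{2m+1}\big(H^c_l(\omega)\big),$$

where $\sigma_j$ is the $j$-th largest singular value, taken to be zero if it does not exist. Call $\omega$ *coupled* if $\kappa(\omega)>0$.

**Lemma 2.** *At regular points, $\|\Pi_lH^c_l\Pi_{l+1}\|\ge\kappa\|c\|$. If the uncoupled points form a thin set, then $Z$ is thin.*

**Proof:** The matrices $H^c_l$ and $\Pi_lH^c_l\Pi_{l+1}$ differ by a matrix of rank at most $2m$. The Eckart–Young theorem gives the inequality. So at a regular coupled point, no $c\ne0$ is orthogonal to all the vectors $b_1$ of a given pair of consecutive layers. By Lemma 1, the point is mobile.

At a coupled point, the $\omega$-derivative of $G_l(\omega)c$ has rank at least $2m+1$ for every unit $c$. The solutions $(\omega,c)$ of $G_l(\omega)c=0$ therefore lie locally in a manifold of dimension $n+(m-1)-(2m+1)$. Their projection contains all coupled points where $G_l$ loses rank, and it is thin. Q.E.D.

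### A.2 Convergence Analysis

Throughout, let

$$\Omega=\{\omega:F(\omega)\le F(\omega^0)\},\qquad \operatorname{gap}(\omega)=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla f(\omega):f\in\mathcal F\}\big).$$

Pareto stationarity for $\mathcal F$ means $\operatorname{gap}=0$. If $g$ is the minimum-norm point of this convex hull, then $\nabla f\cdot g\ge\|g\|^2$ for all $f\in\mathcal F$ [2].

#### A.2.1 Convergence Without Merging Layers

**Theorem 3.** *Suppose $Z$ is thin, $\Omega$ is compact and $\omega^0$ is free. If $P$ is protected, suppose also that $F>0$ everywhere. Then there is an infinite sequence of conflict-free steps from $\omega^0$ with $\operatorname{gap}(\omega^t)\to0$.*

**Proof:** Let $\Lambda$ bound the first and second derivatives of all $f\in\mathcal F$ within distance $1$ of $\Omega$. Put $x^0=\omega^0$.

At a free point $x^k$, the minimum-norm point $g$ is nonzero. Along the step $-g/(2\Lambda)$ we have $\nabla f\cdot g\ge\|g\|^2/2$. So it is a descent step that lowers each $f$ by at least $\|g\|^2/(4\Lambda)$. Move its end slightly to a free point $x^{k+1}$, keeping a descent step with length at most $\|g\|/\Lambda$ and decrease at least $\|g\|^2/(8\Lambda)$.

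By Theorem 1, replace this step by a conflict-free $1/(k+1)$-shadow. Since $F_1$ is bounded below on $\Omega$, we get $\sum_k\operatorname{gap}(x^k)^2<\infty$. The distance from the $k$-th shadow to $x^k$ tends to zero uniformly, and $\operatorname{gap}$ is uniformly continuous on $\Omega$. Q.E.D.

#### A.2.2 Convergence Rate

In this subsection only the client losses are protected.

**Theorem 4.** *Let $\Lambda\ge n$ satisfy the following.*

- *Within distance $1$ of $\Omega$, the derivatives of each $F_i$ of orders $1,2,3$ have norm at most $\Lambda$, and $\kappa\ge1/\Lambda$.*
- *$F_1(\omega^0)-\inf_\Omega F_1\le\Lambda$.*
- *$\operatorname{dist}(0,\operatorname{conv}\{g_{i,l}(\omega^0)\}_i)\ge1/\Lambda$ for each $l$.*

*For every $\epsilon\in(0,1)$ there is a randomized algorithm, using gradients and Hessians, that succeeds with probability at least $1/2$ in producing a conflict-free path from $\omega^0$ to a model with $\operatorname{gap}\le\epsilon$. The path has at most $\Lambda^C\epsilon^{-8}$ steps, where $C$ is an absolute constant.*

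Below, $\lesssim$ and $O(\cdot)$ hide factors $\Lambda^{C}$ with $C$ absolute, except in exponents. The algorithm replaces each short descent step by an explicit detour.

**Lemma 3.** *Under these hypotheses, let $x\in\Omega$ satisfy $\sigma_m(G_l(x))\ge\gamma$ for all $l$, where $0<\gamma\le1$. Let $u$ be a unit vector with $\nabla F_i(x)\cdot u\le-\epsilon/4$ for all $i$. There is an absolute constant $C_0$ such that, for $0<\rho\le(\epsilon\gamma)^2/\Lambda^{C_0}$, a conflict-free path of $O(1/\epsilon)$ steps joins $x$ to $x+\rho u$.*

**Proof:** Matrices without an argument are evaluated at $x$. We want every layer to have share $a=DF(x)u/L$. Put

$$b_l=a-G_l^Tu_l,\qquad z_l=\sum_{k>l}b_k .$$

Then $z_0=z_L=0$ and $b_l=z_{l-1}-z_l$. So it suffices to transfer $z_l$ from layer $l$ to layer $l+1$.

**[Part 1: the loops].** Fix $l<L$ and put $\hat H_i=\Pi_l(\nabla_l\nabla_{l+1}F_i)\Pi_{l+1}$. By Lemma 2, the Frobenius Gram matrix $Q$ of $\hat H_1,\dots,\hat H_m$ satisfies $Q\succeq\kappa^2I$. Hence $M=\sum_i(Q^{-1}z_l)_i\hat H_i$ satisfies $\langle\hat H_i,M\rangle=z_{l,i}$ and $\|M\|\lesssim1$.

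Let $\eta_j$ run through an orthonormal basis of $K_{l+1}$, and put $\xi_j=M\eta_j\in K_l$. Then $M=\sum_j\xi_j\eta_j^T$, so

$$\sum_jB_j=z_l,\qquad B_j=(\xi_j^T\hat H_i\eta_j)_{i=1}^m .$$

Over all $l$ there are at most $n$ such pairs. Number them by distinct integers $j\in\{1,\dots,n\}$, regard them as vectors of $\mathbb R^n$, and set

$$v(\tau)=\sum_j\frac{\xi_j(\cos2\pi j\tau-1)+\eta_j\sin2\pi j\tau}{\sqrt{\pi j}},\qquad \varphi_l(\tau)=\big(DG_l[v(\tau)]\big)^Tv_l'(\tau).$$

In $\int_0^1\varphi_l$, only products of two sines or two cosines of equal frequency survive. Pair $j$ contributes $+B_j$ to the layer of $\eta_j$ and $-B_j$ to the layer of $\xi_j$. Therefore $\int_0^1\varphi_l=z_{l-1}-z_l=b_l$.

**[Part 2: the curve].** Put $r=\sqrt\rho$ and define

$$w_l(\tau)=G_l(G_l^TG_l)^{-1}\int_0^\tau(b_l-\varphi_l),\qquad \Gamma(\tau)=x+r\,v(\tau)+r^2\big(\tau u+w(\tau)\big).$$

Both $v$ and $w$ vanish at $\tau=0$ and $\tau=1$. So $\Gamma$ runs from $x$ exactly to $x+\rho u$.

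We have $\|v\|,\|v'\|\lesssim1$ and $\|w\|,\|w'\|\lesssim1/\gamma$. Since $r\le\gamma$, also $\|\Gamma-x\|,\|\Gamma'\|\lesssim r$. For $C_0$ large, the curve stays within distance $1$ of $x$, and

$$G_l(\Gamma)=G_l+r\,DG_l[v]+O(r^2/\gamma).$$

Multiply by $\Gamma_l'=rv_l'+r^2(u_l+w_l')$ and use $G_l^Tv_l'=0$. This gives

$$\theta_l(\Gamma;\Gamma')=r^2\big(G_l^Tu_l+G_l^Tw_l'+\varphi_l\big)+O(r^3/\gamma)=r^2\big(a+O(r/\gamma)\big).$$

**[Part 3: the steps].** Use the vertices $\Gamma(t/N)$, $t=0,\dots,N$. Any point $\omega'$ of a chord $d$ is within $O(r/N)$ of every point of the corresponding arc. Integrating over the arc,

$$\theta_l(\omega';d)=\frac{r^2}N\big(a+O(r/\gamma)+O(1/N)\big).$$

Every entry of $a$ is at most $-\epsilon/(4L)$. For $C_0$ large and $N=\lceil\Lambda^{C_0}/\epsilon\rceil$, all shares are negative. Q.E.D.

**Proof of Theorem 4:** Coupling forces $n\ge10$, so $\Lambda\ge10$. Put $\delta=\epsilon\Lambda^{-8}$, and draw $z$ uniformly from the ball of radius $\delta$ in $\mathbb R^n$.

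**[Part 1: a reference path].** Let $a_l$ have length $\Lambda^{-4}$ and point opposite to the minimum-norm point of $\operatorname{conv}\{g_{i,l}(\omega^0)\}_i$. On the segment from $\omega^0$ to $\omega^0+a+z$,

$$g_{i,l}\cdot(a_l+z_l)\le-\Lambda^{-5}+\Lambda^{-7}+4\Lambda^{-6.5}<0 .$$

So this first step is conflict-free.

Starting from $y^0=\omega^0+a$, take steps of length $\epsilon/(8\Lambda)$ opposite to the minimum-norm point of the full gradients. Stop when $\operatorname{gap}\le\epsilon/2$. Within distance $\delta$ of each step, every loss has slope at most $-\epsilon/4$ in the direction of that step. This polygon therefore has length at most $4\Lambda/\epsilon$. Its translate by $z$ is a descent path in $\Omega$ that ends with $\operatorname{gap}\le\epsilon$.

**[Part 2: the translate stays regular].** Fix a point $y$ of the untranslated polygon, a layer $l$ and a unit vector $c$. By coupling, the derivative of $z\mapsto G_l(y+z)c$ at $0$ stretches some subspace $E$ of dimension $k=2m+1$ by a factor of at least $1/\Lambda$. This derivative varies by at most $1/(2\Lambda)$ over the ball.

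So on every slice parallel to $E$, the set where $\|G_l(y+z)c\|\le3\gamma$ has diameter at most $12\Lambda\gamma$. The volumes of unit balls satisfy $V_kV_{n-k}\le2n^{k/2}V_n$. Hence

$$\Pr\big(\|G_l(y+z)c\|\le3\gamma\big)\le2\big(12\sqrt n\,\Lambda\gamma/\delta\big)^{2m+1}.$$

Take nets of spacing $\gamma/\Lambda^2$ on the polygon and on the unit sphere of $\mathbb R^m$. They give at most $\Lambda^{O(m)}\epsilon^{-1}\gamma^{-m}$ pairs $(y,c)$. If $\sigma_m(G_l)<\gamma$ somewhere on the translate, then the event above occurs for one of these pairs.

By a union bound over pairs and layers, this has probability at most $\Lambda^{O(m)}(\gamma/\epsilon^2)^{m+1}$. That is at most $1/2$ for $\gamma=\epsilon^2/\Lambda^{C_1}$, with $C_1$ a large absolute constant.

**[Part 3: counting].** Cut the translate into pieces of length at most $(\epsilon\gamma)^2/\Lambda^{C_0}$. There are $O(\epsilon^{-7})$ pieces, and Lemma 3 replaces each by $O(1/\epsilon)$ conflict-free steps. Q.E.D.

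**Remarks.** For large layers, coupling at every point is generic. Suppose all $n_l>2m$ and $(n_l-2m)(n_{l+1}-2m)\ge n+m$. The $m$-tuples of blocks having a nontrivial combination of rank at most $2m$ then form a semialgebraic set of codimension greater than $n$. A smooth $n$-parameter family of its translates has measure zero. So after almost every perturbation $F_i+\sum_l\omega_l^TA_{i,l}\,\omega_{l+1}$, we have $\kappa>0$ everywhere.

#### A.2.3 Gradient-span Rules Are Trapped

The detour of Lemma 3 moves mostly orthogonally to the client gradients. The next theorem shows that leaving their span can be necessary.

**Theorem 5.** *Take the losses (1) with $n_1=n_2=6$. There are constants $\eta_0,C>0$ such that the following holds for $\eta\le\eta_0$. Suppose $\nabla F_i$ and $\nabla^2F_i$ are within $\eta$ of those of $F_i^0$ on the ball $B$ of radius $1/10$ around $\omega^*$, and $\|\omega^0-\omega^*\|\le\eta$. Consider any sequence of steps with $d_l\in\operatorname{span}(g_{1,l},g_{2,l})$, each of which satisfies one of these conditions:*

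- *(a) it is conflict-free;*
- *(b) $g_{i,l}\cdot d_l\le-\|d_l\|^2$ for all $i,l$.*

*Then the sequence has total length at most $C\eta$. In particular, the gap of the two client losses stays above $1/2$.*

**Proof:** Here $O(\cdot)$ hides absolute constants. Put $D_l=g_{2,l}-g_{1,l}$. Let $s_l=g_{1,l}+\lambda_lD_l$ be the minimum-norm point of the line through the two gradients, so that $s_l\perp D_l$.

Let $\Pi$ be the projection onto $e^\perp$. For $F^0$ we have $D_l=2e$, $s_l=\Pi\omega_l$ and $\lambda_l=(1-e\cdot\omega_l)/2$. These quantities are smooth functions of the gradients. So on $B$,

$$\lambda_l\in[\tfrac18,\tfrac78],\qquad D_l=2e+O(\eta),\qquad Ds_l[d]=\Pi d_l+O(\eta\|d\|).$$

Put $V=\|s_1\|+\|s_2\|$, so that $V(\omega^0)=O(\eta)$. We show by induction that each step lowers $V$ by at least $\|d\|/2$. The induction hypothesis gives $V=O(\eta)$ and $\|\omega-\omega^*\|=O(\eta)$ at the current iterate.

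First we bound the step. Note that $s_l$ is a convex combination of the two gradients. In case (b), this gives $\|d_l\|\le\|s_l\|$. In case (a), consider any initial portion $d$ of the step that lies in $B$. At its end,

$$0>g_{i,l}(\omega+d)\cdot d_l\ge g_{i,l}(\omega)\cdot d_l+\|d_l\|^2-\eta\|d\|\|d_l\| .$$

In both cases, therefore,

$$\|d_l\|\le\|s_l\|+\eta\|d\|. \tag{4}$$

It follows that $\|d\|\le2V$, so the step cannot reach the boundary of $B$.

Next write $d_l=-\mu\hat s+\beta D_l$ with $\hat s=s_l/\|s_l\|$, omitting the first term if $s_l=0$. The inequalities $g_{i,l}\cdot d_l\le0$ give $\mu\ge0$ and $|\beta|\|D_l\|^2\le8\mu\|s_l\|$. Hence $d_l=-\mu\hat s+O(\eta\|d\|)$.

Also $e\cdot\hat s=O(\eta)$, because $\hat s\perp D_l$. Thus

$$s_l(\omega+d)=s_l-\mu\hat s+O(\eta\|d\|).$$

By (4), the norm of this vector is at most $\|s_l\|-\|d_l\|+O(\eta\|d\|)$. Summing over $l$ completes the induction. The total length is at most $2V(\omega^0)$, and the gap of $F^0$ at $\omega^*$ is $1/\sqrt2$. Q.E.D.

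**Remarks.** FedLF's fragment $d_l$ lies in the span, since $\nabla_lP$ is a combination of the client gradients. It satisfies (b) whenever its overall multiplier, the learning rate times the rescaling factor, is at most $1$. With such steps FedLF stays in the trap for as long as it does not merge layers. So the vanishing of the inner products in Eq. (16) of the appendix of [1] does not by itself imply Pareto stationarity.

Now add $\eta'\omega_1^T\omega_2$ to $F_1^0$ and $\eta'\omega_1^T\operatorname{diag}(1,\dots,6)\,\omega_2$ to $F_2^0$, with $\eta'>0$ small. The losses remain strongly convex. They are coupled everywhere, because $c_1+jc_2$ vanishes for at most one $j$ when $c\ne0$. Both properties persist under $C^2$-small perturbations. On this open set of problems, all the rules of Theorem 5 are trapped, whereas Theorems 3 and 4 approach the Pareto set from every free start near $\omega^*$.

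### A.3 Related Work and Difference

**[Model-level descent].** Common descent directions go back at least to Fliege and Svaiter [2]. FedMGDA+ [3] and FedMDFG [4] apply them to federated learning. Hu, Ho and Yu [5] prove convergence to Pareto stationarity for non-conflicting directions in the convex hull of the gradients. Theorem 5 shows that the layer-by-layer analogue fails on an open set of problems. Theorem 1 shows that, when $Z$ is thin, any descent path between free models produced by these methods can nevertheless be made layer-wise conflict-free.

**[Block-wise descent].** Hu and Yu [6] study stationarity relative to a partition of the variables, and derive suitable partitions from sparsity. Hoang et al. [7] prove that block-wise multiple gradient descent accumulates at block-wise stationary points. CRAFT [8] projects a reference direction onto layer-wise alignment constraints. It can leave the gradient span, so Theorem 5 does not cover it. These works analyze particular rules. Our results concern all paths that the layer-wise constraint permits, and they reach full Pareto stationarity under a fixed partition. We know of no earlier result of this kind.

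**[Loss change allocation].** For a single loss, the shares are the quantities measured by Lan et al. [9]. They observed layers that move uphill on average, and suggested a phase lag between oscillating layers as the cause. Lemma 3 produces such a lag deliberately, for all clients at once.

**[Geometric control].** The underlying tools are classical: the Chow–Rashevskii theorem [10], steering by sinusoids [11], and approximation of paths by oscillating controls [12]. Schofield [13] used related accessibility ideas to study voting cycles. Our contribution is to recognize layer-level conflict as a constraint of this kind and to establish when the bracket condition holds, both at the sharp generic threshold and for networks.

## B Results for Neural Networks

Network losses form a finite-dimensional family, so Theorem 2 says nothing about them directly. We verify the hypothesis of Lemma 2 instead.

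**Models and data.** In this section $x$ denotes an input and $y$ a label. The network has widths $k_0,\dots,k_L$ and computes

$$h_0=x,\qquad z_l=W_lh_{l-1}+\beta_l,\qquad h_l=\sigma(z_l).$$

Layer $l$ is $(W_l,\beta_l)$. The loss $F_i$ is the mean of $\ell(z_L,y)$ over the $N_i$ samples of client $i$. It may include a smooth regularizer that is a sum over layers, such as weight decay.

**Theorem 6.** *Assume that:*

- *$\sigma$ is real-analytic and nonconstant;*
- *each $\ell(\cdot,y)$ is real-analytic, nonconstant and nonnegative;*
- *$k_0,\dots,k_{L-1}\ge3m+4$, and $N_i\ge4m+1$ for all $i$.*

*Fix the labels arbitrarily. Then, for Lebesgue-almost every choice of the inputs, the uncoupled models form a thin set. Hence Theorem 1 and Corollary 1 apply. With positive weight decay, Theorem 3 applies from almost every initialization.*

This covers tanh, sigmoid, softplus, GELU and linear activations, with cross-entropy or squared loss, at any depth $L\ge2$. There is no upper bound on the number of samples, and a client may hold a single class.

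**Dimension counting.** Within any compact box, the sets below are definable in the o-minimal structure $\mathbb R_{\rm an}$. Indeed, an identity between analytic functions can be tested on a cube. We use these standard facts [15, 16].

- Projections do not increase dimension.
- If a set has fibers of codimension at least $j$ over a base of codimension at least $j'$, then it has codimension at least $j+j'$.
- If a set has codimension at least $2$ in a product, then so does almost every fiber.
- A set of codimension at least $2$ is thin.

The zero set of a nonzero analytic function has codimension at least $1$. This gives a counting rule. Reveal blocks of variables one at a time, and suppose that, given the earlier blocks, each block *fails* only on a set of codimension at least $1$. Then the set with at least $f$ failures has codimension at least $f$.

**Proof:** Put $q=3m+2$. In Parts 1–3, "generically" means for all $\omega$ outside a set of codimension at least $2$. This set does not depend on the training inputs.

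**[Part 1: the features are rich].** *Generically, for each $l<L$, the coordinates of $h_l$ span a space of functions of $x$ of dimension at least $q+1$.*

This is clear for $l=0$. Assume it for $l-1$, and reveal the neurons of layer $l$ in order. A neuron fails if its predecessors span a space $\mathcal E$ of dimension at most $q$ and its own output lies in $\mathcal E$.

The condition $\sigma(w\cdot h_{l-1}+\beta)\in\mathcal E$ is analytic in $(w,\beta)$. It cannot hold identically. Otherwise, differentiating in $w$ at $w=0$, for a $\beta$ with $\sigma'(\beta)\ne0$, would put every coordinate of $h_{l-1}$ in $\mathcal E$. A total span of dimension at most $q$ requires at least $k_l-q\ge2$ failures. This proves the claim.

Moreover, the vectors $w$ for which $w\cdot h_{l-1}$ is constant form a subspace of codimension at least $q$. So for $1\le l<L$, generically every $z_{l,j}$ is nonconstant in $x$. Since $\sigma'$ has isolated zeros, $\sigma'(z_{l,j}(x))\not\equiv0$.

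**[Part 2: the upper network is curved].** Let $\Phi_l^y:\mathbb R^{k_l}\to\mathbb R$ be the loss for label $y$ as a function of $z_l$. *Generically, $\nabla^2\Phi_l^y\not\equiv0$ for every $l$ and every label that occurs.*

A nonnegative affine function is constant, so it suffices to prove that $\Phi_l^y$ is nonconstant. This holds for $l=L$. Assume it for $l+1$, and choose three points of $\mathbb R^{k_l}$ whose images under $\sigma$ are affinely independent. The three resulting values of $z_{l+1}$ together form a surjective linear function of $(W_{l+1},\beta_{l+1})$. If $\Phi_l^y$ is constant, then $\Phi_{l+1}^y$ agrees at all three. That condition has codimension at least $2$.

**[Part 3: a nonzero weight function].** Fix $1\le l<L$. For $j\in\{1,2\}$, put

$$T_j^y(x)=\nabla^2\Phi^y_{l+1}\big(z_{l+1}(x)\big)\,W_{l+1}e_j .$$

Fix all layers other than $l+1$, with the conclusions of Parts 1 and 2 holding for $h_l$ and $\Phi^y_{l+1}$. By Part 1, there are inputs $x',x''$ such that the four vectors

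$$(h_l(x'),1),\quad (e_1,0),\quad (h_l(x''),1),\quad (e_2,0)$$

are linearly independent. Then

$$\big(z_{l+1}(x'),\ W_{l+1}e_1,\ z_{l+1}(x''),\ W_{l+1}e_2\big)$$

is a surjective linear function of layer $l+1$.

For any labels $y,y'$, the identity $T_1^y\equiv0$ imposes a nontrivial analytic condition on the first two entries. The identity $T_2^{y'}\equiv0$ imposes one on the last two. Together they have codimension at least $2$.

So generically there is one $j$ with $T_j^y\not\equiv0$ for all labels that occur. Choosing $\xi\in\mathbb R^{k_{l+1}}$ outside finitely many proper subspaces, we obtain

$$S^y(x):=\sigma'(z_{l,j}(x))\ \xi\cdot T_j^y(x)\not\equiv0\qquad\text{for all these labels.}$$

**[Part 4: samples raise the rank].** Fix a model $\omega$ with the properties above, and a unit vector $c$. Perturb $W_l$ in the direction $e_ju^T$ and $W_{l+1}$ in the direction $\xi u'^T$, where $u'_j=0$.

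The first perturbation changes only coordinate $j$ of $h_l$, so it does not change $u'\cdot h_l$. The mixed second derivative of the loss of one sample is therefore

$$S^y(x)\,(u\cdot h_{l-1}(x))\,(u'\cdot h_l(x)).$$

The regularizer contributes nothing. Let $\hat h_l$ be $h_l$ without coordinate $j$, and let $i(s)$ be the owner of sample $s$. Then the rank of $H^c_l$ is at least that of

$$M=\sum_s\frac{c_{i(s)}}{N_{i(s)}}\,S^{y_s}(x_s)\,h_{l-1}(x_s)\,\hat h_l(x_s)^T .$$

Choose a client with $c_i\ne0$ and $4m+1$ of its samples. Fix all other inputs, and add the terms of these samples one at a time. A sample fails if the current rank is less than $q$ and its term does not raise the rank.

Failure requires one of three events:

- $S^{y_s}(x_s)=0$;
- $h_{l-1}(x_s)$ lies in the current column space;
- $\hat h_l(x_s)$ lies in the current row space.

By Parts 1 and 3, each is a proper analytic condition on $x_s$.

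Every term changes the rank by at most one. By induction, after $s$ terms with $f$ failures the rank is at least

$$\min(q-1-f,\ s-2f).$$

For $s=4m+1$ and $f\le m$, this is at least $2m+1$. So the inputs for which $\operatorname{rank}H^c_l\le2m$ form a set of codimension at least $m+1$.

The vector $c$ ranges over a sphere of dimension $m-1$. Thus the pairs (model, inputs) at which the model is uncoupled have codimension at least $2$. For almost every choice of inputs, the uncoupled models have codimension at least $2$ and are thin. Lemma 2 shows that $Z$ is thin.

Finally, positive weight decay makes $\Omega$ compact, and it makes $F>0$ except possibly at $\omega=0$. If some $F_i(0)=0$ and $P$ is protected, we work in $\{F>0\}$ by adding any positive constant to the regularizer. Theorem 3 then applies. Q.E.D.

## C Limitation Analysis and Future Work

(1) All results assume exact derivatives and full participation. We prove nothing about minibatch noise, absent clients or test accuracy.

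(2) Theorems 1 and 3 are existence results. The algorithm of Theorem 4 uses Hessians and many short steps, and we do not claim that it is practical or that the exponent $8$ is optimal. Its uniform bound on $\kappa$ is not established for networks, so Theorem 6 carries no rate.

(3) Theorem 6 does not cover ReLU, convolutional or attention layers, and its width and sample bounds are probably not sharp. The negative half of Theorem 2 concerns shadowing. It does not exclude reaching the same endpoint by a distant route.

(4) When $P$ is protected, Theorem 3 gives stationarity for the augmented problem $(F_1,\dots,F_m,P)$. This is weaker than stationarity for the client losses alone. In that case the losses must be strictly positive; for an unshifted network loss that vanishes at $\omega=0$, the last assertion of Theorem 6 refers to the shifted loss used in its proof.
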